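\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Two-grid-truncation methods for random elliptic eigenvalue problems:
A short proof of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-grid-truncation method of Gilbert and Scheichl approximates the smallest
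eigenpair of a stochastic elliptic eigenvalue problem by a coarse eigensolve
followed by one shifted linear solve. In this paper we give a short,
self-contained proof of their error bound. The setting is theirs: a convex
domain, piecewise linear finite elements, uniformly elliptic coefficients given
by summable affine expansions, a Lipschitz diffusion coefficient, and a
sufficiently accurate coarse level. We bound the error in terms of the tails of
the expansions. This gives their algebraic rates when the terms are ordered by
size, a hypothesis that the original proof uses tacitly and that cannot simply be
dropped. The idea is to test the linear solve only against functions orthogonal
to the coarse eigenfunction, where the shifted form is coercive, and to compare
directly with the exact eigenfunction. The fine-grid eigenvalue problem never
enters, and no eigenpair error estimate is quoted.
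\end{abstract}

\section{Introduction}

In this paper we give a short proof of the error bound of Gilbert and Scheichl
\cite[Theorem~3.1]{GS2} for a two-grid approximation of the stochastic eigenvalue
problem (EVP)
\begin{equation}\label{eq:evp}
\begin{aligned}
-\nabla\cdot\big(a(\bsx,\bsy)\nabla u(\bsx,\bsy)\big)+b(\bsx,\bsy)\,u(\bsx,\bsy)
&=\lambda(\bsy)\,c(\bsx)\,u(\bsx,\bsy), && \bsx\in D,\\
u(\bsx,\bsy)&=0, && \bsx\in\partial D.
\end{aligned}
\end{equation}
Here $D\subset\R^d$, $d\le3$, is bounded and convex, and $a$ and $b$ are affine in
the parameter $\bsy\in\Omega:=[-\frac12,\frac12]^{\N}$. Sampling methods for the
statistics of the smallest eigenvalue \cite{GGKSS,GS2} solve \eqref{eq:evp} at
many parameter values. They therefore need a cheap solver whose error is bounded
uniformly in $\bsy$.

Two-grid methods for deterministic EVPs go back to Xu and Zhou \cite{XZ}. In the
accelerated form of Hu and Cheng \cite{HC} and Yang and Bi \cite{YB}, a finite
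element (FE) eigenpair with meshwidth $H$ supplies the shift and the starting
vector for one step of inverse iteration with meshwidth $h<H$. The method of
\cite{GS2} also truncates the parameter, keeping $S$ terms of the coefficients in
the first stage and $s>S$ terms in the second. Let $t_s$ be the sum of the sizes
of the terms beyond the $s$th. Under Assumption~\ref{asm} below, for $H$ small and
$S$ large, we prove that the output, with consistently chosen sign, satisfies
\[
\|u-u^{h,s}\|_{H^1_0}\lesssim h+t_s+(H^2+t_S)^2,
\qquad
|\lambda-\lambda^{h,s}|\lesssim h^2+t_s+(H^2+t_S)^4,
\]
uniformly in $\bsy$. If the sizes are $p$-summable and nonincreasing, then
$t_s\lesssim s^{-(1/p-1)}$, and these are the bounds of \cite{GS2}. The ordering
is not listed among the assumptions there, but the tail estimate in the proof
relies on it, and the algebraic rates can fail without it
(Appendix~\ref{sec:app}).

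The earlier analyses known to us measure the output against the eigenpair of the
fine discrete EVP, and then estimate the error of that eigenpair separately. The
proof in \cite{GS2} verifies the hypotheses of an abstract inverse iteration
theorem \cite[Theorem~3.2]{YB}. It combines this with FE and truncation estimates
for eigenpairs \cite[Theorems~2.6 and~4.1]{GGKSS}, applied on both levels. For
deterministic problems, Chen, He, Li and Xie \cite[Theorem~3.1]{CHLX} treat the
inverse iteration step by a brief energy argument. That argument also requires the
fine eigenpair and its spectral gap, as well as nested spaces and a nonsingular
shift. To reach the bounds above from it, one must still supply energy-norm FE and
truncation estimates for the fine eigenfunction.

Our proof removes the fine eigenpair altogether. On test functions orthogonal to
the coarse eigenfunction, the right-hand side of the linear solve vanishes and the
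shifted form is coercive. The exact eigenfunction satisfies the same homogeneous
equation, up to the truncation error and the \emph{product} of the coarse
eigenvalue and $L^2$ eigenfunction errors. A single energy estimate then gives all
terms of the bound at once. The two coarse errors come from one operator norm
bound, which we also prove. Apart from the spectral theorem and the min-max
principle, we quote only three textbook facts: simplicity of the lowest
eigenvalue, $H^2$ regularity of the Laplacian, and the linear interpolation
estimate.

Several ingredients are borrowed. That inverse iteration remains well behaved near
a singular shift, and is a form of Newton's method, is explained by Peters and
Wilkinson \cite{PW}. Working orthogonally to the current vector is the principle
of the Jacobi--Davidson method \cite{SV}, and Notay \cite{Notay} showed that the
resulting matrix is positive definite. The closest work is that of He, Li and Xie
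\cite[Theorems~3.1 and~3.2]{HLX}. They prove the coercivity in
Lemma~\ref{lem:coercive} for the Laplacian with a Rayleigh quotient shift, and use
it in a saddle point analysis of a Newton step, again relative to the fine
eigenpair. Lemma~\ref{lem:coarse} is the classical solution operator argument
\cite{BO}, with the residual bound of Davis and Kahan \cite{DK}. Our contribution
is to combine these ideas in a direct comparison with the exact eigenfunction, in
the manner of Strang's first lemma \cite[Theorem~4.1.1]{Ciarlet}.

The paper is organised as follows. Section~\ref{sec:background} sets out the
assumptions and the uniform bounds that follow from them.
Section~\ref{sec:2grid} states the algorithm and proves the error bound.
Appendix~\ref{sec:app} gives an example that explains our conventions.

\section{Mathematical background}\label{sec:background}

This section contains all the background that the proof uses. The following
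conditions are implied by those of \cite[Assumption~A1 and (2.2)]{GS2}.

\begin{assumption}\label{asm}\hfill
\begin{enumerate}
\item The domain $D\subset\R^d$, $d\in\{1,2,3\}$, is bounded and convex.
\item We have $a(\bsy)=a_0+\sum_{j\ge1}y_ja_j$ and
$b(\bsy)=b_0+\sum_{j\ge1}y_jb_j$, with $a_j,b_j,c\in L^\infty(D)$ independent of
$\bsy$.
\item For some $a_{\min}>0$ and all $\bsy\in\Omega$, we have
$a(\bsy)\ge a_{\min}$, $b(\bsy)\ge0$ and $c\ge a_{\min}$. Moreover,
$\sup_{\bsy\in\Omega}\|\nabla a(\bsy)\|_{L^\infty}<\infty$.
\item The numbers $\beta_j:=\max(\|a_j\|_{L^\infty},\|b_j\|_{L^\infty})$ satisfy
$\sum_{j\ge1}\beta_j^p<\infty$ for some $p\in(0,1)$.
\end{enumerate}
\end{assumption}

Constants hidden in $\lesssim$, and thresholds implied by ``sufficiently small'',
depend only on the data in Assumption~\ref{asm} and on the shape regularity of the
meshes. They never depend on $\bsy$, $h$, $H$, $s$ or $S$.

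\subsection{Variational eigenvalue problems}

Let $V:=H^1_0(D)$, with $\|v\|_V:=\|\nabla v\|_{L^2}$, and define
\[
\calA(\bsy;w,v):=\int_D\big(a(\bsy)\nabla w\cdot\nabla v+b(\bsy)wv\big)\rd\bsx,
\qquad
\calM(w,v):=\int_D c\,wv\rd\bsx.
\]
We equip $L^2(D)$ with the inner product $\calM$ and its norm $\|\cdot\|_\calM$.
Assumption~\ref{asm} and the Poincar\'e inequality show that, for $w,v\in V$,
\begin{gather}
\|v\|_\calM^2\lesssim\|v\|_V^2\lesssim\calA(\bsy;v,v)\lesssim\|v\|_V^2,
\label{eq:equiv}\\
|\calA(\bsy;w,v)-\calA(\bsy';w,v)|\lesssim
\Big(\sum_{j\ge1}\beta_j|y_j-y_j'|\Big)\|w\|_V\|v\|_V.
\label{eq:lip}
\end{gather}

The solution operator $T=T(\bsy):L^2(D)\to V$ is defined by
$\calA(\bsy;Tg,v)=\calM(g,v)$ for all $v\in V$, and \eqref{eq:equiv} gives
$\|Tg\|_V\lesssim\|g\|_\calM$. On $L^2(D)$ it is compact, self-adjoint and
positive. Hence it has an orthonormal basis of eigenfunctions $u_k$, with
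eigenvalues $1/\lambda_k$, where $0<\lambda_1\le\lambda_2\le\cdots$. For $v\in V$,
\begin{equation}\label{eq:spectral}
\calA(\bsy;u_k,v)=\lambda_k\calM(u_k,v),
\qquad
\calA(\bsy;v,v)=\sum_{k\ge1}\lambda_k\calM(u_k,v)^2.
\end{equation}
We write $\lambda=\lambda_1$ and $u=u_1$. The uniform spectral gap below is due to
\cite[Proposition~2.4]{GGKSS}. We include the compactness argument for
completeness.

\begin{proposition}\label{prop:gap}
Under Assumption~\ref{asm}, there is a $\rho>0$ such that, for all
$\bsy\in\Omega$,
\[
\lambda_2(\bsy)-\lambda(\bsy)\ge\rho,\qquad
\lambda(\bsy)\lesssim1,\qquad \|u(\bsy)\|_V\lesssim1.
\]
\end{proposition}

\begin{proof}
On a bounded domain, the lowest Dirichlet eigenvalue of
$-\nabla\cdot(a\nabla\,\cdot\,)+q$ is simple whenever $a,q\in L^\infty$ and
$a\ge a_{\min}$ \cite[Theorem~8.38]{GT}. For $q=b-\lambda c$ that eigenvalue is
$0$, so $\lambda_2>\lambda$ at each $\bsy$. By \eqref{eq:equiv}, \eqref{eq:lip}
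and the min-max principle,
$|\lambda_k(\bsy)-\lambda_k(\bsy')|\lesssim
\lambda_k(\bsy')\sum_j\beta_j|y_j-y_j'|$.
Thus each $\lambda_k$ is continuous in the product topology, in which $\Omega$ is
compact. It follows that $\lambda_2-\lambda$ has a positive minimum and that
$\lambda$ is bounded. Finally, $\|u\|_V^2\lesssim\calA(\bsy;u,u)=\lambda$.
\end{proof}

\subsection{Stochastic dimension truncation}

Put $\bsy_s:=(y_1,\dots,y_s,0,0,\dots)$, and abbreviate
$\calA:=\calA(\bsy;\cdot,\cdot)$ and $\calA_s:=\calA(\bsy_s;\cdot,\cdot)$. Since
$\bsy_s\in\Omega$, all uniform bounds apply to $\calA_s$ as well. By
\eqref{eq:lip},
\begin{equation}\label{eq:trunc}
|(\calA-\calA_s)(w,v)|\lesssim t_s\|w\|_V\|v\|_V,
\qquad\text{where } t_s:=\sum_{j>s}\beta_j.
\end{equation}
The tails $t_s$ decrease to $0$. If $(\beta_j)$ is nonincreasing, then
$j\beta_j^p\le\sum_i\beta_i^p$, so $\beta_j\lesssim j^{-1/p}$ and
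\begin{equation}\label{eq:tail}
t_s\lesssim s^{-(1/p-1)}.
\end{equation}

\subsection{Finite element spaces}

Let $V_h\subset V$ be the continuous piecewise linear FE spaces on a shape regular
family of triangulations of $D$, indexed by the meshwidth $h$. Since $D$ is
convex, any $z\in V$ with $\Delta z\in L^2(D)$ satisfies
$\|z\|_{H^2}\lesssim\|\Delta z\|_{L^2}$ \cite[Theorem~3.2.1.2]{Grisvard}. Its
nodal interpolant has $V$-norm error $\lesssim h\|z\|_{H^2}$
\cite[Section~3.2]{Ciarlet}. These two facts give the only approximation property
that we need.

\begin{proposition}\label{prop:approx}
Under Assumption~\ref{asm}, for all $\bsy\in\Omega$ and $g\in L^2(D)$,
\[
\min_{v\in V_h}\|T(\bsy)g-v\|_V\lesssim h\|g\|_\calM.
\]
\end{proposition}

\begin{proof}
Let $z=T(\bsy)g$. Testing its equation with $\varphi/a$, for
$\varphi\in C_c^\infty(D)$, gives $-\Delta z=(cg-bz+\nabla a\cdot\nabla z)/a$.
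Hence $\|\Delta z\|_{L^2}\lesssim\|g\|_\calM+\|z\|_V\lesssim\|g\|_\calM$.
\end{proof}

\section{Error analysis of the two-grid-truncation method}\label{sec:2grid}

Algorithm~\ref{alg} is the method of \cite[Algorithm~1]{GS2}, with two conventions
made explicit. The first is the sign of the output, which \cite{GS2} also chooses
consistently. We match it to $u_{H,S}$, and we fix the sign of $u$ by
$\calM(u,u_{H,S})\ge0$. The second is the treatment of a singular shift, which can
occur (Appendix~\ref{sec:app}). If the square system \eqref{eq:solve} has no
solution, then it has a nonzero null vector, and we use that instead.

\begin{algorithm}[ht]
\caption{Two-grid-truncation method}\label{alg}
Given $0<h<H$, $1\le S<s$ and $\bsy\in\Omega$:
\begin{algorithmic}[1]
\State Compute the smallest eigenvalue $\lambda_{H,S}$, and an eigenfunction
$u_{H,S}\in V_H$ with $\|u_{H,S}\|_\calM=1$, of
\[
\calA_S(u_{H,S},v)=\lambda_{H,S}\calM(u_{H,S},v)\quad\text{for all }v\in V_H.
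\]
\State Let $\widetilde u\in V_h$ solve
\begin{equation}\label{eq:solve}
\calA_s(\widetilde u,v)-\lambda_{H,S}\calM(\widetilde u,v)=\calM(u_{H,S},v)
\quad\text{for all }v\in V_h,
\end{equation}
or, if there is no solution, let $\widetilde u\ne0$ solve the homogeneous
equation.
\State Set $u^{h,s}:=\pm\widetilde u/\|\widetilde u\|_\calM$, with
$\calM(u^{h,s},u_{H,S})\ge0$.
\State Set $\lambda^{h,s}:=\calA_s(u^{h,s},u^{h,s})$.
\end{algorithmic}
\end{algorithm}

From now on $\bsy$ is fixed, and we write
\[
\sigma:=\lambda_{H,S},\qquad f:=u_{H,S},\qquad
\calB:=\calA_s-\sigma\calM,\qquad \eps:=H^2+t_S.
\]
Note that $t_s\le\eps$ and $h\le\eps^{1/2}$. The first lemma bounds the coarse
errors, and the second gives the coercivity of $\calB$ orthogonally to $f$.

\begin{lemma}\label{lem:coarse}
Let Assumption~\ref{asm} hold and let $\eps$ be sufficiently small. Then
\[
|\lambda-\sigma|+\|u-f\|_\calM\lesssim\eps.
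\]
\end{lemma}

\begin{proof}
Let $T_S:=T(\bsy_S)$, and define $T_{H,S}:L^2(D)\to V_H$ by
$\calA_S(T_{H,S}g,v)=\calM(g,v)$ for all $v\in V_H$. This operator is self-adjoint
and nonnegative, and its nonzero eigenvalues are the reciprocals of the coarse
eigenvalues. So, in the operator norm on $L^2(D)$, we have $\|T\|=1/\lambda$ and
$\|T_{H,S}\|=1/\sigma$. For $\|g\|_\calM=1$, the definitions and Galerkin
orthogonality give
\begin{align*}
\calM\big(g,(T-T_S)g\big)&=(\calA_S-\calA)(Tg,T_Sg),\\
\calM\big(g,(T_S-T_{H,S})g\big)&=\min_{v\in V_H}\calA_S(T_Sg-v,T_Sg-v).
\end{align*}
These are $O(t_S)$ and $O(H^2)$, by \eqref{eq:trunc} and
Proposition~\ref{prop:approx}. Since $T-T_{H,S}$ is self-adjoint, it follows that
$\theta:=\|T-T_{H,S}\|\lesssim\eps$.

The triangle inequality gives $|1/\lambda-1/\sigma|\le\theta$. As
$\lambda\lesssim1$ and $\eps$ is small, this implies
$|\lambda-\sigma|\lesssim\eps$. Next, $T_{H,S}f=f/\sigma$, so
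$\|(1/\lambda-T)f\|_\calM\le2\theta$. The operator $1/\lambda-T$ annihilates $u$,
and on the orthogonal complement of $u$ it is bounded below by
$1/\lambda-1/(\lambda+\rho)\gtrsim1$. Hence
$\|f-\calM(u,f)u\|_\calM\lesssim\eps$. Finally, since $0\le\calM(u,f)\le1$,
\[
\|u-f\|_\calM^2=2-2\calM(u,f)\le2-2\calM(u,f)^2=2\|f-\calM(u,f)u\|_\calM^2.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coercive}
Let Assumption~\ref{asm} hold and let $\eps$ be sufficiently small. Then
$\calB(v,v)\gtrsim\|v\|_V^2$ for all $v\in V$ with $\calM(f,v)=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coarse} we may assume $\|u-f\|_\calM^2\le\frac12$. Then
$\calM(u,v)^2=\calM(u-f,v)^2\le\frac12\|v\|_\calM^2$, and \eqref{eq:spectral}
gives
\[
\calA(v,v)\ge(\lambda+\rho)\|v\|_\calM^2-\rho\,\calM(u,v)^2
\ge\Big(\lambda+\frac\rho2\Big)\|v\|_\calM^2.
\]
Therefore
$(\calA-\lambda\calM)(v,v)\ge\frac{\rho}{2\lambda+\rho}\calA(v,v)
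\gtrsim\|v\|_V^2$.
By \eqref{eq:trunc} and Lemma~\ref{lem:coarse}, $\calB(v,v)$ differs from this
quantity by $O(\eps)\|v\|_V^2$.
\end{proof}

We can now prove the error bound. Its second part is \cite[Theorem~3.1]{GS2}.

\begin{theorem}\label{thm}
Let Assumption~\ref{asm} hold, with $H$ sufficiently small and $S$ sufficiently
large. Then, for all $0<h<H$, $s>S$ and $\bsy\in\Omega$, the output of
Algorithm~\ref{alg} satisfies
\begin{align}
\|u-u^{h,s}\|_V&\lesssim h+t_s+(H^2+t_S)^2,\label{eq:u}\\
|\lambda-\lambda^{h,s}|&\lesssim h^2+t_s+(H^2+t_S)^4.\label{eq:lam}
\end{align}
In particular, if $(\beta_j)$ is nonincreasing, or more generally if
\eqref{eq:tail} holds, then
\begin{align}
\|u-u^{h,s}\|_V&\lesssim H^4+h+S^{-2(1/p-1)}+s^{-(1/p-1)}+H^2S^{-(1/p-1)},
\label{eq:u-rate}\\
|\lambda-\lambda^{h,s}|&\lesssim
H^8+h^2+S^{-4(1/p-1)}+s^{-(1/p-1)}+H^4S^{-2(1/p-1)}.
\label{eq:lam-rate}
\end{align}
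All constants are independent of $h$, $H$, $s$, $S$ and $\bsy$.
\end{theorem}

\begin{proof}
The hypotheses make $\eps$ small, so both lemmas apply and $\calB$ is uniformly
bounded on $V$. Since $u=T(\lambda u)$, Proposition~\ref{prop:approx} provides a
$z\in V_h$ with $\|u-z\|_V\lesssim h$. Then $\|f-z\|_\calM\lesssim\eps+h$, so we
may assume $\calM(f,z)\ge\frac12$. In particular, the right-hand side of
\eqref{eq:solve} is nonzero, and $w:=u^{h,s}$ is defined. Set
\[
\alpha:=\frac{\calM(f,w)}{\calM(f,z)}\in[0,2],\qquad e:=w-\alpha z\in V_h,
\]
so that $\calM(f,e)=0$. On $V_h$ the functional $\calB(w,\cdot)$ is a multiple of
$\calM(f,\cdot)$, possibly zero, and hence $\calB(w,e)=0$. Using also
$\calA(u,e)=\lambda\calM(u,e)=\lambda\calM(u-f,e)$, we obtain the key identity
\begin{equation}\label{eq:key}
\begin{aligned}
\calB(e,e)&=\alpha\big[\calB(u-z,e)-\calB(u,e)\big]\\
&=\alpha\big[\calB(u-z,e)+(\calA-\calA_s)(u,e)
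+(\sigma-\lambda)\calM(u-f,e)\big].
\end{aligned}
\end{equation}
By Lemma~\ref{lem:coercive}, the left side is $\gtrsim\|e\|_V^2$. By the choice of
$z$, \eqref{eq:trunc} and Lemma~\ref{lem:coarse}, the three terms on the right are
$O(h)$, $O(t_s)$ and $O(\eps^2)$ times $\|e\|_V$, respectively. Thus, with
$\eta:=h+t_s+\eps^2$,
\[
\|w-\alpha u\|_V\le\|e\|_V+2\|u-z\|_V\lesssim\eta.
\]
Since $\|w\|_\calM=\|u\|_\calM=1$ and $\alpha\ge0$, we also have
$|1-\alpha|\le\|w-\alpha u\|_\calM\lesssim\eta$. Together with
$\|u\|_V\lesssim1$, this gives $\|w-u\|_V\lesssim\eta$, which is \eqref{eq:u}.

For the eigenvalue, $(\calA-\lambda\calM)(u,\cdot)=0$ and $\|w\|_\calM=1$ give the
usual Rayleigh quotient identity (cf.\ \cite{BO} and \cite[Lemma~3.1]{GS2})
\[
\lambda^{h,s}-\lambda=(\calA_s-\calA)(w,w)+(\calA-\lambda\calM)(w-u,w-u).
\]
As $\|w\|_V\lesssim1$, the right side is $O(t_s+\eta^2)$. Since
$t_s^2\lesssim t_s$, this proves \eqref{eq:lam}. Inserting \eqref{eq:tail} gives
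\eqref{eq:u-rate} and \eqref{eq:lam-rate}.
\end{proof}

The three terms in \eqref{eq:key} correspond to the three sources of error: the
fine mesh, the fine truncation and the coarse level. The last is a product of two
$O(\eps)$ factors, which explains why the choice $H\eqsim h^{1/4}$ retains the
optimal order in $h$. The proof uses the fine space only through $z$, so the two
meshes need not be nested.

\section{Conclusion}

We have derived the two-grid-truncation error bound of \cite{GS2} from the single
identity \eqref{eq:key} and two elementary lemmas. Comparing the output directly
with the exact eigenfunction makes the fine discrete eigenpair, its spectral gap
and its error estimates unnecessary. The same argument covers singular shifts, and
it expresses the truncation error through the tails of the expansions, whatever
the order of their terms.

{\small
\begin{thebibliography}{99}

\bibitem{BO} I.~Babu\v{s}ka and J.~Osborn. Eigenvalue problems. In
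\emph{Handbook of Numerical Analysis, Vol.~II}, pages 641--787. Elsevier,
Amsterdam, 1991.

\bibitem{CHLX} H.~Chen, Y.~He, Y.~Li, and H.~Xie. A multigrid method based on
shifted-inverse power technique for eigenvalue problems. arXiv:1401.5378, 2014.

\bibitem{Ciarlet} P.~G. Ciarlet. \emph{The Finite Element Method for Elliptic
Problems}. North-Holland, Amsterdam, 1978.

\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a
perturbation.~III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd edition. Springer, Berlin, 1983.

\bibitem{GGKSS} A.~D. Gilbert, I.~G. Graham, F.~Y. Kuo, R.~Scheichl, and I.~H.
Sloan. Analysis of quasi-Monte Carlo methods for elliptic eigenvalue problems with
stochastic coefficients. \emph{Numer. Math.}, 142:863--915, 2019.

\bibitem{GS2} A.~D. Gilbert and R.~Scheichl. Multilevel quasi-Monte Carlo for
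random elliptic eigenvalue problems II: Efficient algorithms and numerical
results. arXiv:2103.03407, 2021.

\bibitem{Grisvard} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}.
Pitman, Boston, 1985.

\bibitem{HLX} Y.~He, Y.~Li, and H.~Xie. A multilevel Newton iteration method for
eigenvalue problems. arXiv:1511.03444, 2015.

\bibitem{HC} X.~Hu and X.~Cheng. Acceleration of a two-grid method for eigenvalue
problems. \emph{Math. Comp.}, 80:1287--1301, 2011. Corrigendum, 84:2701--2704,
2015.

\bibitem{Notay} Y.~Notay. Combination of Jacobi--Davidson and conjugate gradients
for the partial symmetric eigenproblem. \emph{Numer. Linear Algebra Appl.},
9:21--44, 2002.

\bibitem{PW} G.~Peters and J.~H. Wilkinson. Inverse iteration, ill-conditioned
equations and Newton's method. \emph{SIAM Rev.}, 21:339--360, 1979.

\bibitem{SV} G.~L.~G. Sleijpen and H.~A. van der Vorst. A Jacobi--Davidson
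iteration method for linear eigenvalue problems. \emph{SIAM J. Matrix Anal.
Appl.}, 17:401--425, 1996.

\bibitem{XZ} J.~Xu and A.~Zhou. A two-grid discretization scheme for eigenvalue
problems. \emph{Math. Comp.}, 70:17--25, 2001.

\bibitem{YB} Y.~Yang and H.~Bi. Two-grid finite element discretization schemes
based on shifted-inverse power method for elliptic eigenvalue problems.
\emph{SIAM J. Numer. Anal.}, 49:1602--1624, 2011.

\end{thebibliography}}

\appendix
\section{An example on ordering and singular shifts}\label{sec:app}

This example is not used in the proof of Theorem~\ref{thm}. Take $a\equiv c\equiv1$,
constant functions $b_j\equiv\beta_j\ge0$ with $\sum_j\beta_j^p<\infty$, and
$b_0\equiv\frac12\sum_j\beta_j$. All assumptions of \cite{GS2} hold, and
$\calA_s=\calA-\big(\sum_{j>s}y_j\beta_j\big)\calM$.

\paragraph{Summability alone does not give the algebraic rates}
Let $y_j=-\frac12$ for all $j$. Then $\calA_s=\calA+\frac12t_s\calM$, so
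$\lambda^{h,s}-\lambda\ge\frac12t_s$ on any meshes. Put $s_k:=2^{k^2}$ for
$k\ge1$, let $\beta_{s_k+1}:=2^{-k}$, and let all other $\beta_j$ vanish. This
sequence is $p$-summable for every $p>0$. Taking $s=s_k$, $S=s-1$ and $H\to0$ in
\eqref{eq:lam-rate} would give $2^{-k}\lesssim2^{-k^2(1/p-1)}$, which is false as
$k\to\infty$. So a hypothesis such as the ordering is needed in
\cite[Theorem~3.1]{GS2}.

\paragraph{The shift can be singular}
Now let $\beta_j=j^{-2/p}$, and let $\chi_h$ be the smallest FE eigenvalue of
$-\Delta$ on $V_h$. The smallest eigenvalue $\lambda_{h,s}$ of $\calA_s$ on $V_h$
satisfies
\[
\lambda_{H,S}-\lambda_{h,s}=\chi_H-\chi_h-\sum_{S<j\le s}y_j\beta_j.
\]
For any $S$, we have $|\chi_H-\chi_h|\le\frac12\beta_{S+1}$ once $H$ is small
enough. Choosing $y_{S+1}=(\chi_H-\chi_h)/\beta_{S+1}$, and all other $y_j=0$,
then makes \eqref{eq:solve} singular.

\end{document}
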